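\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Learning General Networks from\\ Polylogarithmically Many Contagions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017, Supeesun and Fakcharoenphol, extending work of Amin, Heidari, and
Kearns on trees, showed that two classes of sparse networks can be learned
from the final infected sets of $O(n\log n)$ contagions with chosen seeds.
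We determine which networks can be learned from polylogarithmically many
contagions, assuming that the infection probabilities are symmetric and come
from a known finite set. Let $\eps$ be the minimum, over distinct vertices
$u$ and $v$, of the probability that a contagion started at $u$ misses $v$.
We give an algorithm that recovers every network exactly from
$\mathrm{poly}(\log n,1/\eps)$ queries, and we show that every network
requires $\Omega(1/\eps)$ queries. Nothing is assumed about degrees, cycles,
or outbreak sizes. We also find the sharp threshold above which large girth
alone guarantees learnability. The main tool is a new inequality for
disconnection probabilities in bond percolation.
\end{abstract}

\section{Introduction}
\label{section:intro}

After a contagion has passed through a network, it is often possible to tell
who was infected, but not when or by whom. Amin, Heidari, and
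Kearns~\cite{AHK} asked whether the edges can be recovered from such data
under the independent cascade model~\cite{KKT}. In their {\em active model},
the learner chooses the initially infected vertices and sees only the final
infected set. They solved the problem for trees. Supeesun and
Fakcharoenphol~\cite{SF} solved it for networks of bounded degree and for
networks with large girth and low path growth rate.

These algorithms seed one vertex at a time and use on the order of $n\log n$
queries. Each query is an experiment on the whole population, so this is
expensive. It may also be wasteful: a query returns $n$ bits, and a sparse
network is described by $O(n\log n)$ bits. The difficulty in seeding many
vertices at once comes from vertices of high degree. A large seed set
infects them almost every time, while a small one may never reach most of the
other vertices. We show that only one obstruction is real, namely a pair of
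vertices that are almost always infected together.

{\bf General networks.} Suppose that the infection probabilities come from
a known finite set, and let $\eps$ be the smallest probability that a
contagion started at one vertex misses another given vertex. We learn the
network exactly with a number of queries polynomial in $\log n$ and
$1/\eps$. A matching lower bound, up to a polynomial, shows that
polylogarithmically many queries suffice if and only if $1/\eps$ is
polylogarithmic.

{\bf Large girth networks.} If the largest infection probability is
$\beta$, every network with girth at least $2\log_{1/\beta}n+3$ can be
learned with polylogarithmically many queries, whatever its path growth rate.
When the constant $2$ is lowered, $\exp(n^{\Omega(1)})$ queries can be
necessary.

Section~\ref{section:problem} defines the problem and compares our results
with earlier ones. Section~\ref{section:isolation} proves the percolation
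theorems on which the algorithm rests. Section~\ref{section:general} gives
the algorithm and the lower bound, and Section~\ref{section:girth} applies
them to large girth networks and to the other classes studied before.

\section{Definitions and Results}
\label{section:problem}

Let $G=(V,E)$ be an undirected network on $n\geq 2$ vertices. Each pair $uv$
has an infection probability $p_{uv}=p_{vu}\in[0,1)$, and $E$ consists of the
pairs with $p_{uv}>0$. A contagion starts from a {\em seed set} $S$. Each
newly infected vertex $u$ gets one chance to infect each uninfected neighbor
$v$, and succeeds with probability $p_{uv}$.

An edge is tried at most once, so we may toss all coins in
advance~\cite{KKT}. Declare each pair $uv$ {\em open} independently with
probability $p_{uv}$, and {\em closed} otherwise. The final infected set $A$
consists of the vertices joined to $S$ by open paths. We write $X\con Y$ if
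an open path, possibly of length zero, joins the vertex sets $X$ and $Y$, and
$X\ncon Y$ otherwise. We omit the braces around single vertices. The
{\em separation} of $G$ is
\[
\eps(G)=\min_{u\neq v}\Pr[u\ncon v].
\]

The learner is given $V$ and a finite set $\cP\subset[0,1)$ of at least two
elements that contains $0$ and every $p_{uv}$. The {\em contagion parameter}
$\Delta\leq 1/2$ is the smallest distance between two elements of
$\cP\cup\{1\}$, and $\beta=\max\cP$. For example, if all edges have the same
known probability $p$, then $\Delta=\min\{p,1-p\}$ as in~\cite{SF}. If the
probabilities are arbitrary unknown multiples of $1/k$, then $\Delta=1/k$. In
a {\em query}, the learner chooses $S$ and receives $A$ from an independent
contagion.

{\bf Previous Results.} For fixed contagion parameter and error probability,
$O(n\log n)$ queries suffice for trees~\cite{AHK} and for bounded degree
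networks~\cite{SF}. They also suffice when the girth is large and any two
vertices are joined by at most $\rho^d$ simple paths of length $d$, for a
small enough {\em path growth rate} $\rho$~\cite{SF}. Hoffmann and
Caramanis~\cite{HC} obtained comparable bounds for trees and bounded degree
networks with one random seed. Any algorithm that uses single seeds needs
$\Omega(n)$ queries, even on perfect matchings. With infection times,
Netrapalli and Sanghavi~\cite{NS} obtained logarithmic bounds for bounded
degree networks with correlation decay.

For randomly chosen seed sets, Amin {\em et al.} introduced the {\em lift},
the amount by which seeding one vertex raises the infection probability of
another. Ranking pairs by lift works well in their experiments, but fails on
a star attached to a long cycle. Our estimator is a lift computed on a
filtered set of queries.

{\bf Our Results.} We give one algorithm that, on every network and with
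probability at least $1-\delta$, finds all edges and their probabilities after
\[
\widetilde O\left(\frac{\log^6 n}{\Delta^{6}\,\eps(G)^{10}}\log\frac n\delta\right)
\]
queries (Theorem~\ref{thm:main}). Here $\widetilde O$ hides factors
polynomial in $\log\log n$ and $\log(1/\eps(G))$. The algorithm does not need
to know $\eps(G)$. Conversely, an algorithm that is correct on all networks
needs $\Omega(\Delta/\eps(G))$ queries on each network $G$
(Theorem~\ref{thm:lower}).

The main step is a theorem about percolation on arbitrary graphs. If every
two vertices of a set $T$ are disconnected with probability at least $\eps$,
then a typical vertex of $T$ is disconnected from {\em all} the others with
probability at least about $\eps^2/\log|T|$ (Theorem~\ref{thm:isolation}).
Harris' inequality gives only $\eps^{|T|-1}$. The theorem is a probabilistic
counterpart of the fact, going back to Gomory and Hu~\cite{GH} and
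Mader~\cite{Mader}, that if all pairs of terminals have small cuts, then a
small cut isolates some terminal. It does not follow from that fact, because
a network with constant separation can have two vertices joined by
$\Omega(n/\log n)$ disjoint paths.

Our bounds match only up to a polynomial, and we have not optimized the
exponents. Also, \cite{AHK,SF} allow arbitrary real probabilities in
$[\Delta,1-\Delta]$, whereas we round estimates to $\cP$ to keep errors from
accumulating. We do not know whether the edge set can be learned with
polylogarithmically many queries without such a set.
Section~\ref{section:isolation} makes no use of $\cP$.

\section{Isolating Terminals}
\label{section:isolation}

In this section the probabilities $p_{uv}\in[0,1)$ are arbitrary. For a set
$T\subseteq V$ of {\em terminals} and $X\subseteq T$, let
\[
q_T(X)=\Pr[X\ncon T\setminus X],\qquad f_T(X)=-\ln q_T(X).
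\]
Paths may pass through any vertices. We call $q_T(t)$ the {\em isolation
probability} of the terminal $t$.

We use two known correlation inequalities. Harris' inequality~\cite{Harris}
says that decreasing events are positively correlated. For the second, let
$C(X)$ be the set of edges on open paths starting in $X$. Van den Berg,
H\"aggstr\"om, and Kahn~\cite[Theorem 2.1 with $q=1$]{BHK} proved that, for
disjoint $X$ and $Y$ and conditionally on $X\ncon Y$, any two functions of
$(C(X),C(Y))$ that increase in $C(X)$ and decrease in $C(Y)$ are positively
correlated. Thus, given $X\ncon Y$, the probability of an increasing event of
$C(X)$
\begin{itemize}
\item[(B1)] does not increase if we also condition on a decreasing event of
$C(X)$, and
\item[(B2)] does not decrease if we also condition on a decreasing event of
$C(Y)$.
\end{itemize}
Every event on which we condition in this section holds when all edges are
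closed, and so has positive probability.

Our first lemma is a variant of a lemma of Kozma and
Nitzan~\cite[Lemma 2]{KN}, and the proof follows theirs.

\begin{lemma}\label{lemma:KN}
Let $S_0,\dots,S_3$ be disjoint vertex sets. For each $j$, let $X_j$ be
disjoint from $S_j$ and contain every $S_i$ with $i\neq j$. Then every vertex
$y$ satisfies
\[
\sum_{j=1}^3\Pr[y\con S_j\mid S_j\ncon X_j]\leq\Pr[y\con X_0\mid S_0\ncon X_0].
\]
\end{lemma}
\begin{proof}
Let $N_j=\bigcup_{i\neq j}S_i$, and let $\mathcal M$ be the event that no two
of $S_0,\dots,S_3$ are connected. For each $j$, the event $\mathcal M$ is the
intersection of $S_j\ncon N_j$ with a decreasing event of $C(N_j)$. By (B1)
and then (B2),
\[
\Pr[y\con S_j\mid S_j\ncon X_j]\leq\Pr[y\con S_j\mid S_j\ncon N_j]
\leq\Pr[y\con S_j\mid\mathcal M].
\]
Given $\mathcal M$, the events $y\con S_j$ are disjoint, so the sum in the
lemma is at most $\Pr[y\con N_0\mid\mathcal M]$. Applying (B1) and (B2) with
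$X=N_0$ and $Y=S_0$ gives
\[
\Pr[y\con N_0\mid\mathcal M]\leq\Pr[y\con N_0\mid S_0\ncon N_0]
\leq\Pr[y\con N_0\mid S_0\ncon X_0].
\]
The lemma follows since $N_0\subseteq X_0$.
\end{proof}

The next lemma is elementary. It will let us add one edge at a time in an
induction.

\begin{lemma}\label{lemma:numbers}
Let $0<p<1$ and $h(x)=1-p+px$. Let $K\in(0,1]$ and
$x_1,x_2,x_3,g_0,g_1,g_2,g_3\in[0,1]$. Suppose that, whenever
$\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:products}
Kx_i\leq g_jg_k,\qquad Kx_ix_j\leq g_1g_2g_3,\qquad
Kx_1x_2x_3\leq g_0g_1g_2g_3,
\end{equation}
and that
\begin{equation}\label{eq:sum}
(1-g_1)+(1-g_2)+(1-g_3)\leq 1-g_0.
\end{equation}
Then $Kh(x_1)h(x_2)h(x_3)\leq h(g_0)h(g_1)h(g_2)h(g_3)$.
\end{lemma}
\begin{proof}
By symmetry assume $g_1\leq g_2\leq g_3$. Then $g_3\geq 2/3$ by
(\ref{eq:sum}). Put
\[
K'=\max\{K,g_3\},\qquad s=g_3/K'\in[g_3,1],\qquad
(y_1,y_2,y_3)=(g_2s,\ g_1s,\ g_0/s).
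\]
Let $z_1\geq z_2\geq z_3$ be the numbers $x_i$ in sorted order. We claim that
\begin{equation}\label{eq:major}
Kz_1\cdots z_k\leq K'y_1\cdots y_k\qquad(k=0,1,2,3).
\end{equation}
The right sides are $K'$, $g_2g_3$, $g_1g_2g_3s$, and $g_0g_1g_2g_3$. The
claim is therefore immediate from (\ref{eq:products}) unless $k=2$ and $s<1$.
In that case $K'=K$, and
$Kx_ix_j=(Kx_i)(Kx_j)/K\leq g_1g_2g_3\cdot g_3/K$, as required.

We now use the standard argument for weak majorization. Let $r$ be the number
of nonzero $z_i$. By (\ref{eq:major}), $y_1,\dots,y_r$ are positive. Set
$\theta_0=1$, $\theta_{r+1}=0$, and $\theta_i=pz_i/h(z_i)$ for
$1\leq i\leq r$. This sequence is nonincreasing. For $i\leq r$, the weighted
AM--GM inequality gives
$h(y_i)/h(z_i)=1-\theta_i+\theta_iy_i/z_i\geq(y_i/z_i)^{\theta_i}$. For
$i>r$ we have $h(y_i)\geq h(z_i)$. Summing by parts,
\begin{equation}\label{eq:step1}
\ln\frac{K'h(y_1)h(y_2)h(y_3)}{Kh(x_1)h(x_2)h(x_3)}
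\geq\sum_{k=0}^r(\theta_k-\theta_{k+1})
\ln\frac{K'y_1\cdots y_k}{Kz_1\cdots z_k}\geq 0.
\end{equation}

Next let $p'=ps/h(s)\leq p$, and for $u\in[0,1]$ define
\[
\psi(u)=\frac{h(s(1-u))}{h(s)\,h(1-u)}=\frac{1-p'u}{1-pu}.
\]
The series $\ln\psi(u)=\sum_{k\geq1}(p^k-(p')^k)u^k/k$ has nonnegative
coefficients, so $\ln\psi$ is nondecreasing and superadditive. Write
$u_j=1-g_j$. By (\ref{eq:sum}), $g_0\leq g_3-u_1-u_2$, and hence
$y_3\leq g_0/g_3\leq 1-u_1-u_2$. Thus $\psi(u_1)\psi(u_2)\leq\psi(1-y_3)$,
and
\[
h(y_1)h(y_2)h(y_3)
=h(s)h(g_0)h(g_1)h(g_2)\,\frac{\psi(u_1)\psi(u_2)}{\psi(1-y_3)}
\leq h(s)h(g_0)h(g_1)h(g_2).
\]
Finally, $K'h(s)=K'(1-p)+pg_3\leq h(g_3)$. Together with (\ref{eq:step1}),
this proves the lemma.
\end{proof}

We can now prove our basic inequality. Its analogue for cut capacities is
known as three-way submodularity (see~\cite{Benczur}), and its analogue for
minimal surfaces as monogamy of mutual information~\cite{HHM}. As in van den
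Berg and Kahn~\cite{BK}, we generalize the statement until it supports an
induction.

\begin{theorem}\label{thm:four}
If $T$ is partitioned into four possibly empty sets $B_0,B_1,B_2,B_3$, then
\[
q_T(B_0\cup B_1)\,q_T(B_0\cup B_2)\,q_T(B_0\cup B_3)
\leq q_T(B_0)\,q_T(B_1)\,q_T(B_2)\,q_T(B_3).
\]
\end{theorem}
\begin{proof}
Let $c_0=000$, $c_1=011$, $c_2=101$, and $c_3=110$. Give every vertex an
arbitrary label in $\{0,1,*\}^3$. Let $Z_i$ and $O_i$ be the sets of vertices
whose $i$th letter is $0$ and $1$, respectively. Let $S_j$ be the set of
vertices labelled $c_j$. Let $X_j$ be the set of vertices whose label has, in
some position, a letter other than $*$ that differs from the letter of $c_j$.
We prove that
\begin{equation}\label{eq:labels}
\prod_{i=1}^3\Pr[Z_i\ncon O_i]\leq\prod_{j=0}^3\Pr[S_j\ncon X_j].
\end{equation}
The theorem is the case in which $B_j$ is labelled $c_j$ and all other
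vertices are labelled ${*}{*}{*}$.

We use induction on the number of edges, for all labellings at once. If no
edge meets $S_0\cup\dots\cup S_3$, the right side of (\ref{eq:labels}) is
$1$. Otherwise take an edge $e=zy$ with $z\in S_j$ for some $j$. Exchanging
$0$ and $1$ in the positions where $c_j$ has a $1$, in all labels, preserves
the left side and permutes the factors on the right. So we may assume
$z\in S_0$. Then $z$ also lies in $Z_1,Z_2,Z_3$ and in $X_1,X_2,X_3$.

Let $\Pr'$ refer to the network without $e$. The numbers
$F_i=\Pr'[Z_i\ncon O_i]$ and $Q_j=\Pr'[S_j\ncon X_j]$ are positive. Put
$K=F_1F_2F_3/(Q_0Q_1Q_2Q_3)$ and, for $i,j\in\{1,2,3\}$,
\[
x_i=\frac{\Pr'[Z_i\cup y\ncon O_i]}{F_i},\qquad
g_0=\frac{\Pr'[S_0\cup y\ncon X_0]}{Q_0},\qquad
g_j=\frac{\Pr'[S_j\ncon X_j\cup y]}{Q_j}.
\]
Let $h$ be as in Lemma~\ref{lemma:numbers} with $p=p_{zy}$. Conditioning on
the state of $e$ gives $\Pr[Z_i\ncon O_i]=F_ih(x_i)$ and
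$\Pr[S_j\ncon X_j]=Q_jh(g_j)$, including for $j=0$. It remains to check the
hypotheses of that lemma.

Condition (\ref{eq:sum}) is Lemma~\ref{lemma:KN} for $\Pr'$. For the other
conditions, let $J\subseteq\{1,2,3\}$. If $y\in O_i$ for some $i\in J$, then
$\prod_{i\in J}x_i=0$ and there is nothing to check. Otherwise, write $0$ in
the positions $J$ of the label of $y$, and apply the induction hypothesis to
the network without $e$. The left side of (\ref{eq:labels}) becomes
$F_1F_2F_3\prod_{i\in J}x_i$. On the right, no set $S_j$ or $X_j$ loses a
vertex. For $j\in\{1,2,3\}$, the vertex $y$ now lies in $X_j$ if
$J\not\subseteq\{j\}$, and it lies in $S_0$ if $|J|=3$. Taking $|J|=0$ gives
$K\leq1$, and taking $|J|=1,2,3$ gives the three parts of
(\ref{eq:products}).
\end{proof}

Let $\Phi(T)=\sum_{t\in T}f_T(t)$. We bound $\Phi$ by removing terminals one
at a time. Removing $y$ deletes its own term and makes every other terminal
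easier to isolate. Theorem~\ref{thm:four} shows that the second effect is
small in total, however many terminals there are.

\begin{lemma}\label{lemma:remove}
Let $L\geq1$, and suppose that $\Pr[s\ncon t]\geq e^{-L}$ for all distinct
$s,t\in T$. If $z\geq3$ and $y\in T$ satisfies $f_T(y)\leq 2L+z$, then
\[
\Phi(T)-\Phi(T\setminus y)\leq 2L+z+(2+z)e^{-z}.
\]
\end{lemma}
\begin{proof}
Write $q=q_T$, $f=f_T$, and $\phi=f(y)$. For $B\subseteq T\setminus y$, let
$I(B)=f(y)+f(B)-f(B\cup y)$. Apply Theorem~\ref{thm:four} with $B_0=\{y\}$,
and note that $f(B_0\cup B_3)=f(B_1\cup B_2)$. This gives
$I(B_1)+I(B_2)\leq I(B_1\cup B_2)$ for disjoint $B_1,B_2$. Therefore
\begin{equation}\label{eq:total}
\sum_{t\in T\setminus y}I(t)\leq I(T\setminus y)=2\phi.
\end{equation}

Fix $t\in T\setminus y$ and let $R=T\setminus\{t,y\}$. Given $t\ncon y$, the
events $t\ncon R$ and $y\ncon R$ are negatively correlated by (B2). Using
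this and then Harris' inequality,
\[
q(t)q(y)\geq\Pr[t\ncon y]^2\,\Pr[\{t,y\}\ncon R\mid t\ncon y]
\geq e^{-2L}q(\{t,y\}).
\]
Thus $I(t)\leq2L$.

Let $\pi=\Pr[t\con y,\ t\ncon R]$. Splitting according to whether $t\con y$,
and using Harris' inequality again, we have
\[
q_{T\setminus y}(t)=q(t)+\pi,\qquad q(\{t,y\})\geq q(t)q(y)+\pi.
\]
Hence $I(t)\geq0$ and $q_{T\setminus y}(t)/q(t)\leq1+q(y)(e^{I(t)}-1)$.
Summing over $t$,
\begin{equation}\label{eq:loss}
\Phi(T)-\Phi(T\setminus y)\leq
\phi+\sum_{t\in T\setminus y}\ln\left(1+e^{-\phi}(e^{I(t)}-1)\right).
\end{equation}
If $\phi=0$, the right side vanishes by (\ref{eq:total}). In the remaining
two cases we use $\ln(1+x)\leq x$, and $e^x-1\leq xe^b/b$ for
$0\leq x\leq b$.

{\em Case 1:} $0<\phi\leq2L$. The term $\phi$ and the largest term of the sum
in (\ref{eq:loss}) add up to at most $\ln(e^\phi+e^{2L})\leq2L+1$. By
(\ref{eq:total}), every other $t$ has $I(t)\leq\phi$, so its term is at most
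$I(t)/\phi$. These terms add up to at most $2$. The total is at most
$2L+3\leq 2L+z$.

{\em Case 2:} $\phi=2L+x$ with $0<x\leq z$. Since $I(t)\leq2L$, the sum in
(\ref{eq:loss}) is at most $e^{-\phi}\cdot2\phi\cdot e^{2L}/(2L)\leq(2+x)e^{-x}$.
The lemma follows because $x+(2+x)e^{-x}$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:isolation}
Let $0<\eps\leq1/e$, let $T$ be a nonempty set with $\Pr[s\ncon t]\geq\eps$
for all distinct $s,t\in T$, and let $\ell\geq3+\ln|T|$. Then
\[
\left(\prod_{t\in T}\Pr[t\ncon T\setminus t]\right)^{1/|T|}
\geq\frac{\eps^2}{20\,\ell\ln\ell}.
\]
\end{theorem}
\begin{proof}
Let $L=\ln(1/\eps)$ and $z_0=\ln(7\ell\ln\ell)$. As $\ell\geq3$, we have
$z_0\geq3$ and $2+z_0\leq7\ln\ell$. Hence $(2+z)e^{-z}\leq1/\ell$ for all
$z\geq z_0$. We show by induction on $k$ that every $U\subseteq T$ of size
$k$ satisfies
\[
\frac{\Phi(U)}{k}\leq2L+z_0+\frac1\ell\sum_{i=1}^{k-1}\frac1i.
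\]
For $k=1$ we have $\Phi(U)=0$. For $k\geq2$, write $\Phi(U)/k=2L+z$, where we
may assume $z\geq z_0$. Some $y\in U$ has $f_U(y)\leq2L+z$, so
Lemma~\ref{lemma:remove} gives $(k-1)(2L+z)\leq\Phi(U\setminus y)+1/\ell$.
Dividing by $k-1$ completes the induction. For $U=T$ the harmonic sum is at
most $\ell$. Thus $\Phi(T)/|T|\leq2L+z_0+1$, and the theorem follows since
$7e<20$.
\end{proof}

The exponent of $\eps$ is optimal, as a long path with edge probabilities
$1-\eps$ shows. For the learning algorithm, set
\begin{equation}\label{eq:etastar}
\eta_*=\frac{\min\{\eps(G),1/e\}^2}{55\,\ell\ln\ell},
\qquad\mbox{where }\ell=3+\ln n.
\end{equation}

\begin{corollary}\label{cor:many}
Every nonempty $T\subseteq V$ contains at least $|T|/\ln(1/\eta_*)$ vertices
$t$ with $q_T(t)\geq\eta_*$.
\end{corollary}
\begin{proof}
Since $20e<55$, Theorem~\ref{thm:isolation} shows that the nonnegative numbers
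$f_T(t)$ have mean at most $\ln(1/\eta_*)-1$. Apply Markov's inequality.
\end{proof}

\section{Learning General Networks}
\label{section:general}

The algorithm takes a parameter $\eta\in(0,1/4]$, which is a guess for
$\eta_*$, and an error bound $\delta\in(0,1)$. Let
\[
\lambda=\ln\frac1\eta,\qquad
\sigma=\frac{\Delta^2\eta}{16\lambda},\qquad
N=\left\lceil\frac{1536}{\Delta^2\eta^3}\ln\frac{12n^2}{\delta}\right\rceil,\qquad
m=\left\lceil\frac{2N}{\sigma^2}\right\rceil.
\]
A {\em $T$-query} is a query whose seed set is obtained from $T$ by omitting
each vertex independently with probability $\sigma$.

The first phase builds sets $V=T_0\supset T_1\supset\dots\supset T_d=\emptyset$
so that every vertex $t$ in the {\em level} $V_i=T_i\setminus T_{i+1}$ has
$q_{T_i}(t)\geq\eta$. In a large star, for example, the leaves form the first
level and the center forms the second. By Corollary~\ref{cor:many}, few
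levels are needed.

The second phase learns the pairs between $V_i$ and $V_j$, for $i\leq j$, in
lexicographic order of $(i,j)$. It uses $T_j$-queries, and all these pairs
share the same queries. Fix $i\leq j$ and $t\in V_i$. Let $H$ consist of all
pairs with an endpoint outside $T_i$, together with the pairs $tx$ with
$x\in T_i\setminus T_j$. When we reach $(i,j)$, the probabilities of the
pairs in $H$ have already been learned.

We use them to filter the queries. Given the answer $A$ to a $T_j$-query, we
toss new coins for the pairs of $H$ that have both endpoints outside $A$. The
query is {\em kept for $t$} if $t\notin A$ and, in this simulation, $t$ is not
connected to $T_i\setminus t$.

Write $w(t,X)=-\sum_{x\in X}\ln(1-p_{tx})$, let $U=T_j\setminus t$, and let
$\cI$ be the event $t\ncon T_i\setminus t$ in the real contagion. The next
lemma says that filtering has the same effect as restricting to $\cI$, apart
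from a factor that involves only the unknown edges at $t$. This is useful
because $\cI$ does not depend on the seeds. The lemma is in the spirit of the
Wald identity for epidemics~\cite{Ball}.

\begin{lemma}\label{lemma:filter}
Suppose that the simulation uses the true probabilities. For every seed set
$S\subseteq U$ and every $B\subseteq V$,
\[
\Pr[A=B\mbox{ and the query is kept for }t]
=e^{w(t,U\setminus B)}\Pr[A=B\mbox{ and }\cI].
\]
\end{lemma}
\begin{proof}
Both sides vanish if $t\in B$, so let $t\notin B$. The event $A=B$ depends
only on the pairs that meet $B$, and it forces all pairs leaving $B$ to be
closed. Given this event, the pairs outside $B$ keep their original
distribution.

A simple path from $t$, stopped at its first vertex in $T_i\setminus t$,
either is a single pair from $t$ to $U$ or lies in $H$. So, given $A=B$, the
event $\cI$ holds exactly when (i) all pairs from $t$ to $U\setminus B$ are
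closed, and (ii) the open pairs of $H$ outside $B$ do not connect $t$ to
$T_i\setminus t$. These conditions involve disjoint sets of pairs. The first
has probability $e^{-w(t,U\setminus B)}$, and the second has the probability
that the query is kept.
\end{proof}

For $u\in V_j\setminus t$ and a $T_j$-query with seed set $S$, define
\begin{align*}
a&=\Pr[\mbox{kept for }t\mid t\notin S,\ u\notin S],\\
b&=\Pr[\mbox{kept for }t\mid t\notin S,\ u\in S],\\
c&=\Pr[\mbox{kept for }t\mbox{ and }u\notin A\mid t\notin S,\ u\notin S],
\end{align*}
where the simulation uses the true probabilities. The difference $a-b$ is the
filtered lift of $u$ on $t$.

\begin{lemma}\label{lemma:lift}
If $q_{T_i}(t)\geq\eta$ and $q_{T_j}(u)\geq\eta$, then $c\geq\eta^2$, each of
$a,b,c$ is at most $2c/\eta$, and
\[
p_{tu}\leq\frac{a-b}{c}\leq p_{tu}+\frac\Delta8.
\]
\end{lemma}
\begin{proof}
Let $R$ contain each vertex of $U\setminus u$ independently with probability
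$\sigma$, independently of the open edges. Let $A$ and $A^+$ be the sets
infected, through the same open edges, from $U\setminus(R\cup u)$ and from
$U\setminus R$. By Lemma~\ref{lemma:filter},
\[
a=\E\bigl[1_{\cI}\,e^{w(t,U\setminus A)}\bigr],\qquad
b=\E\bigl[1_{\cI}\,e^{w(t,U\setminus A^+)}\bigr],\qquad
c=\E\bigl[1_{\cI}\,1_{u\notin A}\,e^{w(t,U\setminus A)}\bigr].
\]
If $u\in A$, then $A^+=A$. Since $1-p_{tu}=e^{-w(t,u)}$, we get
\[
a-b-p_{tu}c=\E\left[1_{\cI}\,1_{u\notin A}
\left(e^{w(t,U\setminus(A\cup u))}-e^{w(t,U\setminus A^+)}\right)\right].
\]
Now $U\setminus A^+\subseteq U\setminus(A\cup u)\subseteq R$, and $R$ is
independent of $\cI$. Therefore
\begin{equation}\label{eq:bias}
0\leq a-b-p_{tu}c\leq\Pr[\cI]\left(\E\bigl[e^{w(t,R)}\bigr]-1\right).
\end{equation}
We have $e^{-w(t,U)}\geq\Pr[\cI]\geq\eta$, so $w(t,U)\leq\lambda$. It follows
that
\begin{equation}\label{eq:moment}
\E\bigl[e^{w(t,R)}\bigr]
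=\prod_{x\in U\setminus u}\left(1+\frac{\sigma p_{tx}}{1-p_{tx}}\right)
\leq e^{\sigma\lambda/\Delta}\leq1+\frac{\Delta\eta}{8}.
\end{equation}
The event $u\ncon T_j\setminus u$ implies $u\notin A$. By Harris' inequality,
\[
c\geq e^{w(t,u)}\Pr[\cI]\,\eta\geq\eta^2.
\]
With (\ref{eq:bias}) and (\ref{eq:moment}), this gives the bounds on
$(a-b)/c$. Finally, $b$ and $c$ are at most $a$, and
$a\leq e^{w(t,u)}\Pr[\cI]\,\E[e^{w(t,R)}]\leq2c/\eta$.
\end{proof}

The full procedure is Algorithm~\ref{alg:main}. It also gives up if it is
ever asked to divide by zero.

\algsetup{indent=2em}
\begin{algorithm}[ht]
\caption{Learning a network, given a guess $\eta$}\label{alg:main}
\begin{algorithmic}
\STATE $T_0\leftarrow V$; $d\leftarrow0$
\WHILE{$T_d\neq\emptyset$}
  \STATE make $m$ $T_d$-queries
  \STATE $V_d\leftarrow\{t\in T_d:$ $t\notin A$ in at least a $2\eta$ fraction
  of those with $t\notin S\}$
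  \STATE {\bf if} $|V_d|<|T_d|/\lambda$ {\bf then} give up
  \STATE $T_{d+1}\leftarrow T_d\setminus V_d$; $d\leftarrow d+1$
\ENDWHILE
\STATE for each $j<d$, make $m$ new $T_j$-queries
\FORALL{$(i,j)$ with $0\leq i\leq j<d$, in lexicographic order}
  \FORALL{$t\in V_i$}
    \STATE filter the new $T_j$-queries for $t$, using the values $\hat p$
    found so far
    \FORALL{$u\in V_j\setminus t$}
      \STATE compute the empirical frequencies $\hat a,\hat b,\hat c$ that
      estimate $a,b,c$
      \STATE $\hat p_{tu}\leftarrow$ the element of $\cP$ nearest to
      $(\hat a-\hat b)/\hat c$
    \ENDFOR
  \ENDFOR
\ENDFOR
\RETURN all values $\hat p_{uv}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:run}
Algorithm~\ref{alg:main} makes
$O(\Delta^{-6}\eta^{-5}\lambda^3\log n\log(n/\delta))$ queries. With
probability at least $1-\delta$, it does not return a wrong answer, and it
does not give up if $\eta\leq\eta_*/3$.
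\end{lemma}
\begin{proof}
The algorithm ensures that $|T_i|\leq ne^{-i/\lambda}$, so the while loop runs
at most $1+\lambda\ln n$ times. The number of queries is at most
$2m(1+\lambda\ln n)$, which gives the stated bound.

The first phase computes at most $n^2$ frequencies and the second at most
$3n^2$. Each is taken over the queries whose seed sets satisfy a condition of
probability at least $\sigma^2$. By the Chernoff bound, there are at least
$N$ such queries except with probability $e^{-N/4}$. Given which queries
these are, the frequency is an average of independent, identically distributed
indicators. If their mean is at most $\mu$ and $\xi\leq\mu$, Bernstein's
inequality bounds the probability of an error larger than $\xi$ by
$2\exp(-N\xi^2/(3\mu))$. Below we always have
$\xi^2/(3\mu)\geq\Delta^2\eta^3/1536$. So each frequency is inaccurate with
probability at most $\delta/(4n^2)$, and the total failure probability is at
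most $\delta$.

{\em First phase.} Take $\mu=1$ and $\xi=\eta/2$. For $t\in T_i$ and a
$T_i$-query,
\[
q_{T_i}(t)\leq\Pr[t\notin A\mid t\notin S]\leq q_{T_i}(t)+\sigma.
\]
Indeed, if the open edges connect $t$ to another terminal, then $t$ escapes
only if that terminal is omitted from the seeds. Since $\sigma\leq\eta/2$,
accurate frequencies ensure that every $t\in V_i$ has $q_{T_i}(t)\geq\eta$,
and that $V_i$ contains every $t$ with $q_{T_i}(t)\geq3\eta$. If
$\eta\leq\eta_*/3$, Corollary~\ref{cor:many} then gives
$|V_i|\geq|T_i|/\lambda$, and the algorithm does not give up.

{\em Second phase.} Condition on an accurate first phase that did not give
up. Consider an ideal run of the second phase in which all simulations use
the true probabilities. Lemma~\ref{lemma:lift} applies to every pair, and we
take $\mu=2c/\eta$ and $\xi=\Delta c/16$. If the frequencies of the ideal run
are accurate, then
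\[
|\hat a-\hat b-p_{tu}\hat c|\leq\frac{\Delta c}{8}+3\xi=\frac{5\Delta c}{16}
\qquad\mbox{and}\qquad\hat c\geq\frac{31c}{32}.
\]
So $(\hat a-\hat b)/\hat c$ is within $10\Delta/31<\Delta/2$ of $p_{tu}$, and
it is rounded to $p_{tu}$.

Finally, give the real run the same queries and random numbers as the ideal
run. The simulations at stage $(i,j)$ use only values found at earlier
stages. By induction on the stages, the two runs coincide whenever the ideal
run is correct.
\end{proof}

\begin{theorem}\label{thm:main}
There is an algorithm that is given only $V$, $\cP$, and $\delta$, and has the
following guarantee. On every network $G$, with probability at least
$1-\delta$, it returns all the probabilities $p_{uv}$, and hence the edge set,
after at most
\[
\widetilde O\left(\frac{\log^6 n}{\Delta^{6}\,\eps(G)^{10}}\log\frac n\delta\right)
\]
queries. Its running time is polynomial in $n$ and the number of queries.
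\end{theorem}
\begin{proof}
For $k=2,3,\dots$, run Algorithm~\ref{alg:main} with $\eta=2^{-k}$ and error
bound $\delta/k^2$, and return the first answer obtained. With probability at
least $1-\delta$, the conclusion of Lemma~\ref{lemma:run} holds in every run.
Then the answer is correct, and the last run has $\eta\geq\eta_*/6$. The
query bounds grow geometrically in $k$, so the total is
$O(\Delta^{-6}\eta_*^{-5}\log^4(1/\eta_*)\log n\log(n/\delta))$. Now
substitute (\ref{eq:etastar}). Apart from counting and rounding, the
algorithm performs at most one simulation for each vertex and each query.
\end{proof}

The dependence on the separation is necessary for each individual network.

\begin{theorem}\label{thm:lower}
Let $G=(V,E)$ be any network. Suppose that an algorithm, run on $G$, returns
$E$ within $M$ queries with probability at least $2/3$. Suppose also that, on
every network differing from $G$ in one pair, it returns a wrong edge set with
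probability at most $1/3$. Then $M\geq\Delta/(3\eps(G))$.
\end{theorem}
\begin{proof}
Choose $u,v$ with $\Pr[u\ncon v]=\eps(G)$. Form $G'$ by deleting $uv$ if it
is an edge, and by adding it with probability $\beta$ otherwise. Run the
algorithm on $G$ and $G'$ with the same random choices and the same states of
all pairs other than $uv$. If these other pairs connect $u$ to $v$, a query
has the same answer in both networks, whatever its seed set. They fail to do
so with probability $\eps(G)/(1-p_{uv})\leq\eps(G)/\Delta$. Hence the two
probabilities of returning $E$ within $M$ queries differ by at most
$M\eps(G)/\Delta$. By assumption they differ by at least $1/3$.
\end{proof}

Some dependence on $n$ is also necessary. For even $n$ there are at least
$(n/2)!$ perfect matchings, all with separation at least $\Delta$. Once its
random choices are fixed, an algorithm with $M$ queries has at most $2^{nM}$
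possible outputs. Learning perfect matchings therefore takes $\Omega(\log n)$
queries.

\section{Learning Large Girth Networks}
\label{section:girth}

In this section $\cP$ and $\delta\leq1/3$ are fixed. By
Theorem~\ref{thm:main}, any class of networks with separation bounded below by
a constant can be learned with $(\log n)^{7+o(1)}$ queries.

We first check that this covers the classes studied before. If every two
vertices can be separated by deleting at most $k$ edges, then
$\eps(G)\geq\Delta^k$. This includes trees, bounded degree networks, and the
star with a cycle from~\cite{AHK}. It also gives $n^{o(1)}$ queries for
Erd\H{o}s--R\'enyi networks of constant average degree, since their maximum
degree is $o(\log n)$ with high probability.

Next, suppose that every simple path from $u$ to $v$ contains a member of a
family $\mathcal F$ of paths. By Harris' inequality,
\begin{equation}\label{eq:paths}
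\Pr[u\ncon v]\geq\prod_{P\in\mathcal F}\bigl(1-\beta^{|P|}\bigr),
\end{equation}
where $|P|$ is the number of edges of $P$. If the path growth rate satisfies
$\rho\beta<1$, let $\mathcal F$ consist of all simple paths from $u$ to $v$.
Since $-\ln(1-\beta^d)\leq\beta^d/\Delta$, we obtain
$\eps(G)\geq\exp(-1/(\Delta(1-\rho\beta)))$. So the path growth condition
of~\cite{SF} suffices without any condition on the girth. Our last theorem
determines when the girth suffices without any condition on path growth.

\begin{theorem}\label{thm:girth}
Networks with girth at least $2\log_{1/\beta}n+3$ can be learned with
$(\log n)^{7+o(1)}$ queries. For every fixed $\gamma\in(0,1)$, learning the
networks with girth at least $2(1-\gamma)\log_{1/\beta}n$ requires
$\exp(\Omega(n^\gamma/\log n))$ queries.
\end{theorem}
\begin{proof}
For the first claim let $r=\lceil\log_{1/\beta}n\rceil$, so that the girth
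exceeds $2r$. Fix $u\neq v$. Distinct simple paths of length at most $r$
from $u$ have distinct endpoints. Let $\mathcal F$ consist of the simple
paths of length $r$ from $u$, of which there are at most $n$, together with
the path from $u$ to $v$ of length less than $r$, if there is one. As
$\beta^r\leq1/n$, inequality (\ref{eq:paths}) gives
$\eps(G)\geq\Delta(1-1/n)^n\geq\Delta/4$. Apply Theorem~\ref{thm:main}.

For the second claim let $n$ be large and
$r=\lceil(1-\gamma)\log_{1/\beta}n\rceil$. Join $u$ and $v$ by
$k=\lfloor(n-3)/r\rfloor$ internally disjoint paths of length $r$. Form $G$
by attaching one more vertex to $u$, and $G'$ by attaching it to $v$ instead.
Leave the remaining vertices isolated, and give every edge probability
$\beta$. Both networks have girth $2r$. Couple them so that corresponding
edges have the same state. A query then has the same answer in both unless
$u\ncon v$, which has probability
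$(1-\beta^r)^k=\exp(-\Omega(n^\gamma/\log n))$. The argument of
Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\end{document}
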